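\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Pb}{\widehat{\mathbb{P}}}
\newcommand{\Eb}{\widehat{\mathbb{E}}}
\newcommand{\lse}{\widetilde{\theta}}
\newcommand{\boot}{\widehat{\theta}}

\begin{document}
\title{On Exploration by Bootstrap in Linear Quadratic Reinforcement Learning: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Linear systems with quadratic costs are the basic model of reinforcement learning in continuous spaces, and resampling is one of the easiest ways to make a policy explore. Faradonbeh, Tewari, and Michailidis proposed a policy based on the residual bootstrap. Their main theorem states that, once the system is stabilized, the regret is $O(n^{1/2}\log^2 n)$ and the squared identification error is $O(n^{-1/2}\log^2 n)$. We give a short self-contained proof, with the stability assumption made explicit. It rests on one inequality between two Riccati equations, the normal equation of the bootstrap regression, and a count of determinants. It also lowers the exponent of the logarithm to any number above one. The regret bound is proved for all stabilizable systems, and the identification bound whenever the state transition matrix is nonzero. We show that this exception cannot be removed.
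\end{abstract}

\section{Introduction}
A policy that regulates an unknown linear quadratic (LQ) system has to learn the dynamics from data produced by its own actions. A fixed linear feedback reveals only the closed-loop matrix, so exploration is needed. Regret of square root order has been obtained through optimism~\cite{AS}, input perturbation~\cite{MTR,SF}, and randomization of the estimated model~\cite{AL,FTMadaptive,Kargin}.

Faradonbeh, Tewari, and Michailidis~\cite{FTM} randomize the model by the bootstrap~\cite{Efron}, which lets the data determine the amount of exploration. Theirs is the only analysis of this policy that we know. It inverts the Gram matrix of the resampled system blockwise, tracks a Schur complement, and combines a central limit theorem with the tangent spaces of the level sets of the optimal gain. Five lemmas are imported from earlier work.

The proof given here cites none of those lemmas and uses no manifolds or block inversion. Completing a square shows that the models whose optimal feedbacks would be uninformative lie in a thin slab. The bootstrap estimate is too dispersed to stay in that slab. Each time it leaves, the determinant of the design matrix grows by a factor that is large if learning is behind schedule, and there is room for only a few such factors.

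Several ingredients have precedents. The Riccati inequality is a quantitative form of a comparison argument that goes back to Polderman~\cite{Polderman}. Its infinitesimal counterpart is the derivative of the gain along directions that preserve the closed loop~\cite{FTMadaptive,SF}. For linear bandits, Abeille, Janz, and Pike-Burke~\cite{AJP} and G\"u\c{c}l\"u, Bose, and Birge~\cite{GBB} show that curvature turns parameter randomization into square root growth of the design matrix. We use the same principle. Their arguments average over a new draw in every round, whereas only $O(\log n)$ draws are available here. The least squares recursion is that of Lai and Wei~\cite{LW}, the comparison of residuals with noises follows Freedman~\cite{Freedman}, and determinant potentials are standard~\cite{LW,DHK}. Reducing the regret to squared gain errors is due to~\cite{FTMadaptive}, and applying the martingale central limit theorem to the resampled system is taken from~\cite{FTM}.

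Sections~\ref{setting} and~\ref{algos} recall the model and the policy, and Section~\ref{results} states and discusses the results. The proofs are in the appendices.

\paragraph*{Notation}
A prime denotes transposition, $\|\cdot\|$ is the Euclidean or operator norm, and $\succeq$ is the positive semidefinite order. The letters $c,C$ denote positive constants that may change from line to line. We write $a\lesssim b$ for $a\le Cb$. For sequences, inequalities with such constants are asserted for all large indices.

\section{Setting and Problem Formulation}\label{setting}
Starting from a fixed $x_0$, the state $x_t\in\R^p$ responds to the input $u_t\in\R^r$ according to
\[
x_{t+1}=A_0x_t+B_0u_t+\xi_{t+1}=\theta_0z_t+\xi_{t+1},
\]
where $z_t=[x_t',u_t']'\in\R^q$ and $q=p+r$. The parameter $\theta_0=[A_0,B_0]$ is unknown and stabilizable. The noise vectors are independent and centered, have a common covariance $\Sigma\succ0$, and satisfy $\sup_t\mathbb{E}\|\xi_t\|^\alpha<\infty$ for some $\alpha>4$. The cost at time $t$ is $z_t'Qz_t$, where $Q=\operatorname{diag}(Q_x,Q_u)\succ0$ is known.

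For a stabilizable $\theta=[A,B]$, the Riccati equation
\[
P=Q_x+A'PA-A'PB(Q_u+B'PB)^{-1}B'PA
\]
has a unique positive definite solution $P=P(\theta)$. Put
\begin{equation}\label{gain}
H=Q_u+B'PB,\qquad G=G(\theta)=-H^{-1}B'PA,\qquad F=F(\theta)=[I_p,G']'.
\end{equation}
The closed-loop matrix $D=\theta F$ has spectral radius less than one~\cite{Bertsekas}. Completing the square and rearranging \eqref{gain} give the two identities we need:
\begin{align}
z'Qz+(\theta z)'P(\theta z)&=x'Px+(u-Gx)'H(u-Gx)\quad\text{for all } z=[x',u']', \label{square}\\
Q_uG&=-B'PD. \label{foc}
\end{align}

The optimal policy $\pi^\star$ applies the gain $G_\star=G(\theta_0)$. Let $x_t^\star,z_t^\star$ be its trajectory under the same initial state and noise. The regret of a policy $\pi$ is
\[
\mathcal{R}_n(\pi)=\sum_{t<n}\left(z_t'Qz_t-{z_t^\star}'Qz_t^\star\right).
\]
We seek almost sure rates for the regret and for the error in estimating $\theta_0$.

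\section{Algorithms}\label{algos}
The procedures in this section are those of~\cite{FTM}. Inputs have the form $u_t=G_tx_t$, so $z_t=F_tx_t$ with $F_t=[I_p,G_t']'$.

\subsection{Residual Bootstrap}
At time $n$, compute the least squares estimate and its residuals:
\[
\lse_n\in\arg\min_\theta\sum_{t<n}\|x_{t+1}-\theta z_t\|^2,\qquad \zeta_{t+1}=x_{t+1}-\lse_nz_t .
\]
Center $\zeta_1,\dots,\zeta_n$ at their average, and draw $\widehat\xi_1,\dots,\widehat\xi_n$ from them uniformly with replacement. Using the past gains, simulate the \emph{surrogate} system
\[
\widehat x_0=x_0,\qquad \widehat z_t=F_t\widehat x_t,\qquad \widehat x_{t+1}=\lse_n\widehat z_t+\widehat\xi_{t+1},
\]
and return
\[
\boot_n\in\arg\min_\theta\sum_{t<n}\|\widehat x_{t+1}-\theta\widehat z_t\|^2 .
\]
Ties in either regression may be broken by any measurable rule.

\subsection{Policy Design}
Fix $\beta>1$, and let $n_i=\lceil\beta^i\rceil$ and $m_i=n_{i+1}-n_i$. For large $i$, both are of order $\beta^i$. The policy runs the bootstrap at time $n_i$ and uses the result throughout episode $i$:
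\[
G_t=G(\boot_{n_i}),\qquad n_i\le t<n_{i+1}.
\]
If $\boot_{n_i}$ is not stabilizable, we let it keep the previous gain. Arbitrary nonanticipating gains are allowed during a finite initial period, which leaves room for a stabilization procedure such as~\cite{FTMstab}.

\section{Theoretical Results}\label{results}
The analysis in~\cite[Appendix B]{FTM} opens by assuming that the system is stable, and leaves stabilization to~\cite{FTMstab}. We do the same. Since the assumption is not formalized there, we spell out our reading of it. Let $U_n=\sum_{t<n}z_tz_t'$, and let $\Theta_M$ be the set of stabilizable $\theta$ with $\|\theta\|\le M$ and $\|P(\theta)\|\le M$.

\begin{defn}\label{stable}
A run (sample path) of the policy is \emph{stable} if there are $M,C<\infty$ and $\rho\in(0,1)$, which may depend on the run, such that for all large $i$:
\begin{itemize}
\item[(S1)] $U_{n_i}$ is invertible;
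\item[(S2)] $\boot_{n_i}\in\Theta_M$;
\item[(S3)] $\|(\theta F_{t-1})\cdots(\theta F_s)\|\le C\rho^{t-s}$ for $0\le s<t\le n_i$ and $\theta\in\{\theta_0,\lse_{n_i}\}$.
\end{itemize}
\end{defn}

Each condition is used in~\cite{FTM}. That proof inverts the Gram matrices, applies its Lemmas 2 and 5 on the Riccati equation uniformly along $\boot_{n_i}$, and applies its Lemma 4 on stable closed loops to both the actual and the surrogate system. Condition (S1) only says that $\lse_n$ is eventually unique, and no growth of $\lambda_{\min}(U_n)$ is assumed. Some assumption is unavoidable: with a zero initial gain and minimum norm tie-breaking, all estimates of $B_0$ vanish and no input is ever applied.

\begin{thm}\label{main}
Let $\pi$ be the policy of Section~\ref{algos}, and let $\delta>0$. On almost every stable run,
\[
\limsup_{n\to\infty}\frac{\mathcal{R}_n(\pi)}{n^{1/2}\log^{1+\delta}n}<\infty .
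\]
If $A_0\neq0$, then also
\[
\limsup_{n\to\infty}\frac{\|\lse_n-\theta_0\|^2}{n^{-1/2}\log^{1+\delta}n}<\infty ,
\]
and the same bound holds for $\boot_n$ along $n=n_i$.
\end{thm}

The choice $\delta=1$ gives the rates of~\cite[Theorem 1]{FTM}. Definition~\ref{stable} excludes no run on which the estimates are well defined and attain these rates. Indeed, take a norm in which $\theta_0F(\theta_0)$ is a strict contraction. By continuity, (S2) and (S3) hold as soon as $\lse_{n_i}$ and $\boot_{n_i}$ eventually stay in a small enough ball around $\theta_0$.

The proof is in Appendix~\ref{proofapp}. To see where the square root comes from, take $A_0\ne0$, write $\lambda=\lambda_{\min}(U_n)$, and ignore logarithms. Suppose two plausible models have gains with $\|U_n^{-1/2}F\|\ll1/\lambda$. Then their predictions under these gains differ by $e\ll1/\lambda$. Lemma~\ref{riccati} shows that a fixed combination of their rows agrees to within $\sqrt e\ll\lambda^{-1/2}$, which is less than the spread of the bootstrap. So a typical draw has $\|U_n^{-1/2}F\|\gtrsim1/\lambda$, and its episode multiplies $\det U_n$ by at least $n/\lambda^2$. This factor cannot be large often, which forces $\lambda\gtrsim\sqrt n$.

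The identification bound allows singular $A_0$. However,~\cite{FTM} states it for $A_0=0$ as well, and there it is false. In that case the optimal gain is zero whatever $B_0$ is, so uncertainty about $B_0$ produces little exploration. The following is proved in Appendix~\ref{counterapp} and is not needed for Theorem~\ref{main}.

\begin{prop}\label{counter}
Let $p=r=1$ and $A_0=0$, and let the noise be standard Gaussian. For Lebesgue almost every $B_0$, on almost every stable run, $\|\lse_n-\theta_0\|>n^{-1/5}$ infinitely often.
\end{prop}

\section{Concluding Remarks}
We derived the regulation and identification rates of the bootstrap policy from a deterministic inequality and two properties of the resampled estimate: a tail bound, and the absence of concentration at a point. The argument therefore covers any other randomization that satisfies Lemma~\ref{bootstrap}. Like~\cite{FTM}, it concerns the behavior after stabilization. It remains to determine when the bootstrap stabilizes the system unaided, and to obtain finite time bounds.

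\appendices
\section{Auxiliary Results}
Besides the almost sure convergence of nonnegative supermartingales, we use four textbook facts~\cite{HH}.
\begin{itemize}
\item[(T1)] Averages of independent centered variables with uniformly bounded moments of some order above one tend to zero almost surely.
\item[(T2)] If $(\mathcal H_i)$ is a filtration and $E_i\in\mathcal H_{i+1}$, then almost surely on $\{\sum_i\mathbb{P}(E_i\mid\mathcal H_i)<\infty\}$ only finitely many $E_i$ occur.
\item[(T3)] Martingale differences satisfy $\|\sum_td_t\|_{L^4}^2\lesssim\sum_t\|d_t\|_{L^4}^2$.
\item[(T4)] In a martingale difference array, suppose the sum of the conditional variances in a row tends to $1$ in probability and the sum of the fourth moments tends to $0$. Then the row sums converge in distribution to $\mathcal N(0,1)$.
\end{itemize}

The first lemma is deterministic, and its constants depend only on $M$ and $Q$. Bars mark the matrices associated with $\bar\theta$.

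\begin{lem}\label{riccati}
For $\theta,\bar\theta\in\Theta_M$, let $e=\|(\theta-\bar\theta)F\|+\|(\theta-\bar\theta)\bar F\|$.
\begin{itemize}
\item[(i)] $\|G\|\lesssim\|A\|$ and $\|G-\bar G\|\lesssim\|\theta-\bar\theta\|$.
\item[(ii)] There is a unit vector $a\in\R^p$, depending only on $\theta$, such that $\|A\|\,\|a'(\theta-\bar\theta)\|^2\lesssim e$.
\end{itemize}
\end{lem}

\begin{proof}
The bound $\|G\|\lesssim\|A\|$ is read off \eqref{gain}. Hence $\theta\bar F$ and $\bar D$ have norms $\lesssim s:=\|A\|+\|\bar A\|$. Write \eqref{square} at $z=\bar Fx$ for both parameters and subtract. With $X=\bar P-P$, this gives
\[
X-\bar D'X\bar D=(\bar G-G)'H(\bar G-G)+\left[\bar D'P\bar D-(\theta\bar F)'P(\theta\bar F)\right].
\]
The bracket has norm $\lesssim se$. Also $\sum_{k\ge0}(\bar D^k)'\bar D^k\preceq CI$, because $\bar P\succeq Q_x+\bar D'\bar P\bar D$. Iterating the display therefore yields
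\[
X\succeq(\bar G-G)'Q_u(\bar G-G)-Cse\,I .
\]
By symmetry, $-X$ has the same lower bound. So
\begin{equation}\label{exchange}
\|P-\bar P\|+\|G-\bar G\|^2\lesssim se .
\end{equation}
In particular $\|P-\bar P\|\lesssim\|\theta-\bar\theta\|$, and (i) follows from \eqref{gain}.

For (ii), let $a$ be a leading left singular vector of $PD$. Since $\Theta_M$ is bounded, we may assume $e<\|A\|$. We have
\begin{equation}\label{AD}
A-\bar A=(\theta-\bar\theta)F-(B-\bar B)G,\qquad D-\bar D=(\theta-\bar\theta)F+\bar B(G-\bar G).
\end{equation}
The first identity gives $s\lesssim\|A\|$. By \eqref{exchange} and the second identity, $P-\bar P$, $G-\bar G$, and $D-\bar D$ then have norms $\lesssim(\|A\|e)^{1/2}$. By \eqref{foc}, so does
\[
(B-\bar B)'PD=Q_u(\bar G-G)+\bar B'(\bar P\bar D-PD).
\]
The left side has norm at least $\|PD\|\,\|a'(B-\bar B)\|$. Moreover, \eqref{foc} gives $A=(P^{-1}+BQ_u^{-1}B')PD$, so $\|A\|\lesssim\|PD\|$. Thus $\|A\|\,\|a'(B-\bar B)\|^2\lesssim e$. Finally, $\|a'(A-\bar A)\|\lesssim e+\|a'(B-\bar B)\|$ by \eqref{AD}.
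\end{proof}

From now on, fix $\epsilon\in(0,1)$ with $3\epsilon\le\delta$ and an integer $M$ with $\theta_0\in\Theta_M$. By a countable union, it suffices to treat the stable runs that satisfy (S2) with this $M$. All statements refer to almost every such run, and constants may depend on the run. The matrices $F_t$ are bounded by (S2). The estimates $\lse_{n_i}$ are bounded too, since $\|\lse_{n_i}F_t\|\le C$ by (S3), and the columns of finitely many $F_t$ span $\R^q$ by (S1). Define
\[
V_i=I_q+\sum_{t<n_i}F_tF_t',\qquad \lambda_i=\lambda_{\min}(V_i)\ge1,\qquad L_i=i^{1+\epsilon},\qquad N_n=\sum_{t<n}\xi_{t+1}z_t' .
\]

\begin{lem}\label{plant}
The actual system has the following properties.
\begin{itemize}
\item[(i)] $\sum_{t<n}\|z_t\|^2\lesssim n$ and $\|N_n\|\lesssim n^{1/2}\log n$. The same holds under $\pi^\star$.
\item[(ii)] $\|(\lse_n-\theta_0)V_i^{1/2}\|^2\lesssim L_i$ for $n_i\le n<n_{i+1}$.
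\item[(iii)] The resampling distribution at time $n_i$ has bounded fourth moments, and its covariance $\widehat\Sigma_i$ tends to $\Sigma$.
\end{itemize}
\end{lem}

\begin{proof}
By (S3), $\|x_t\|\lesssim\rho^t+\sum_{s\le t}\rho^{t-s}\|\xi_s\|$. So Cauchy--Schwarz and (T1) give $\sum_{t<n}\|z_t\|^2\lesssim n$.

Let $R_n=I+U_n$, $s_n=\tr(N_nR_n^{-1}N_n')$, and $h_n=1+\log\det R_n$. The matrix $R_{n+1}\succeq R_n$ is known before $\xi_{n+1}$ is drawn. Hence the conditional expectation of $s_{n+1}$ is at most $s_n+\tr(\Sigma)\,z_n'R_{n+1}^{-1}z_n$, where
\[
z_n'R_{n+1}^{-1}z_n=1-\frac{\det R_n}{\det R_{n+1}}\le h_{n+1}-h_n\le\epsilon^{-1}h_{n+1}^{1+\epsilon}\left(h_n^{-\epsilon}-h_{n+1}^{-\epsilon}\right).
\]
So $h_n^{-1-\epsilon}s_n+\epsilon^{-1}\tr(\Sigma)h_n^{-\epsilon}$ is a nonnegative supermartingale and is almost surely bounded. On a stable run $h_n\lesssim\log n$, and thus $s_n\lesssim\log^{1+\epsilon}n$. Now $\|N_n\|^2\le\|R_n\|s_n$ gives (i). The same argument applies to $\pi^\star$.

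By (S1), $U_n\succeq cR_n$. The normal equation $(\lse_n-\theta_0)U_n=N_n$ then gives
\begin{equation}\label{insample}
\sum_{t<n}\|(\lse_n-\theta_0)z_t\|^2=\tr(N_nU_n^{-1}N_n')\lesssim\log^{1+\epsilon}n .
\end{equation}
The summands equal $\|\zeta_{t+1}-\xi_{t+1}\|^2$. So $n^{-1}\sum_{t\le n}\|\zeta_t-\xi_t\|^4\to0$, and (iii) follows from (T1) applied to $\xi_t$, $\xi_t\xi_t'$, and $\|\xi_t\|^4$.

Finally, expand $x_t=\theta_0z_{t-1}+\xi_t$ in $\sum_{n_j\le t<n_{j+1}}x_tx_t'$. The cross terms are $o(n_j)$ by (i), and the noise terms add up to $m_j\Sigma+o(n_j)$ by (T1). So the sum is $\succeq cm_jI$, and each late episode adds at least $cm_jF_{n_j}F_{n_j}'$ to the Gram matrix. Using (S1) to absorb the remaining terms of $V_i$, we get $U_{n_i}\succeq cV_i$. Then \eqref{insample} implies (ii).
\end{proof}

Let $\Delta_i=\boot_{n_i}-\lse_{n_i}$. Write $\Pb_i$ and $\Eb_i$ for probability and expectation over the resampling at time $n_i$, with the preceding history held fixed. We never condition on stability. The next lemma evaluates these conditional laws at the histories of a stable run.

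\begin{lem}\label{bootstrap}
The bootstrap has the following properties.
\begin{itemize}
\item[(i)] $\Pb_i\big(\boot_{n_i}\in\Theta_M,\ \|\Delta_iV_i^{1/2}\|^2>y\big)\lesssim1/y$, uniformly in $y>0$.
\item[(ii)] For any unit vectors $a_i\in\R^p$, bounded vectors $b_i\in\R^q$, and numbers $\tau_i\to0$,
\[
\limsup_{i\to\infty}\Pb_i\big(\|a_i'\Delta_i-b_i'\|^2\le\tau_i/\lambda_i\big)<1 .
\]
If $\lambda_i\to\infty$, this limit is zero.
\end{itemize}
\end{lem}

\begin{proof}
We drop the index $i$, and sums run over $t<n_i$. Let $\widehat U=\sum\widehat z_t\widehat z_t'$ and $\Gamma=\Eb\widehat U$. By (S3) and Lemma~\ref{plant}(iii), $\Eb\|\widehat x_t\|^4\lesssim1$, and $\Eb\,\widehat x_t\widehat x_t'\succeq\widehat\Sigma\succeq cI$ for $t\ge1$. Hence $\Gamma\preceq CV$ and $\Gamma\succeq z_0z_0'+c\sum_{t\ge1}F_tF_t'$. The last matrix dominates a positive multiple of one fixed invertible $U_n$, so $\Gamma\succeq cV$. The matrices $K_t=F_t'\Gamma^{-1/2}$ therefore satisfy $\sum\|K_t\|^2\lesssim1$ and $\|K_t\|^2\lesssim1/\lambda$.

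Every minimizer obeys the normal equation $\Delta\widehat U=\sum\widehat\xi_{t+1}\widehat z_t'$, which we write as
\begin{equation}\label{normal}
\Delta\Gamma^{1/2}=W-\Delta Z,\qquad W=\sum\widehat\xi_{t+1}\widehat x_t'K_t,\qquad Z=(\widehat U-\Gamma)\Gamma^{-1/2}.
\end{equation}
Both $W$ and $Z$ are centered, and $\Eb\|W\|^4\lesssim1$ by (T3). Further, $Z=\sum F_tX_tK_t$ with $X_t=\widehat x_t\widehat x_t'-\Eb\,\widehat x_t\widehat x_t'$. Given the draws up to time $s\le t$, the conditional mean of $X_t$ is $\Phi X_s\Phi'$, where $\Phi$ is the surrogate product in (S3). So
\[
\Eb\|Z\|^2\le\Eb\tr(Z'Z)\lesssim\sum_{s,t}\rho^{2|t-s|}\|K_s\|\|K_t\|\lesssim\sum\|K_t\|^2\lesssim1 .
\]
When $\boot\in\Theta_M$, the matrix $\Delta$ is bounded. Thus \eqref{normal} and Markov's inequality give (i). For (ii), there are two cases, because $\lambda_i$ is nondecreasing.

Suppose $\lambda_i\to\infty$. Then \eqref{normal} shows that $\Delta\to0$ in probability. Let $v$ be a unit eigenvector of $\Gamma$ for its smallest eigenvalue $\mu$, which is of order $\lambda$. By \eqref{normal} again, $\mu^{1/2}a'\Delta v-a'Wv\to0$ in probability. The conditional variances of the increments of $a'Wv$ add up to $(a'\widehat\Sigma a)(1+\mu^{-1/2}v'Zv)$, and their fourth moments add up to at most $C\sum\|K_t\|^4\lesssim1/\lambda$. By (T4), $(\mu/a'\widehat\Sigma a)^{1/2}a'\Delta v$ is asymptotically standard normal. The event in (ii) confines this variable to a nonrandom interval of vanishing length, so its probability tends to zero.

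Suppose instead that $\lambda_i$ is bounded and that the probability in (ii) tends to one along a subsequence. By \eqref{normal}, $\Delta T=Y$, where $T=I+Z\Gamma^{-1/2}$ and $Y=W\Gamma^{-1/2}$. So $b'T-a'Y\to0$ in probability along the subsequence. This vector is bounded in $L^2$, so its mean $b'$ tends to zero. It follows that $a'Y\to0$ in probability, and also in $L^2$, since $Y$ is bounded in $L^4$. But $\Eb\|a'Y\|^2=(a'\widehat\Sigma a)\tr(\Gamma^{-1})\ge c/\lambda$, a contradiction.
\end{proof}

\section{Proof of Theorem \ref{main}}\label{proofapp}
Let $J=I_q$ if $A_0\ne0$, and $J=[I_p,0]'$ if $A_0=0$. The uncertainty about the optimal gain is measured by
\[
\kappa_i=\min\left\{1/L_i,\ \|V_i^{-1/2}J\|^2\right\}.
\]
This sequence is positive and nonincreasing, and $\kappa_i\le1/\lambda_i$. Since $\sum_i1/L_i<\infty$, Lemma~\ref{bootstrap}(i), (T2), and Lemma~\ref{plant}(ii) give
\begin{equation}\label{ellipsoid}
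\|(\boot_{n_i}-\theta_0)V_i^{1/2}\|^2\lesssim L_i .
\end{equation}
For either choice of $J$, Lemma~\ref{riccati}(i) yields $\|G(\theta)-G_\star\|\lesssim\min\{1,\|(\theta-\theta_0)J\|\}$ on $\Theta_M$. Therefore
\begin{equation}\label{gainerror}
\|G_{n_i}-G_\star\|^2\lesssim L_i\kappa_i ,
\end{equation}
and the task is to bound $\kappa_i$.

\medskip\noindent\emph{Step 1: Uninformative models lie in a thin slab.}
Define
\[
\mathcal B_i=\left\{\theta\in\Theta_M:\ \|V_i^{-1/2}F(\theta)\|^2\le i^{-\epsilon}\kappa_i/\lambda_i\right\},\qquad \eta_i=\Pb_i(\boot_{n_i}\in\mathcal B_i),
\]
and call episode $i$ \emph{informative} if $\boot_{n_i}\notin\mathcal B_i$. We claim that
\begin{equation}\label{escape}
\limsup_{i\to\infty}\eta_i<1,\qquad\text{and}\qquad \eta_i\to0\ \text{ if }\ \lambda_i\to\infty .
\end{equation}
Let $\mathcal B_i^\circ$ be the part of $\mathcal B_i$ where $\|(\theta-\lse_{n_i})V_i^{1/2}\|\le i^{\epsilon/4}$. By Lemma~\ref{bootstrap}(i), replacing $\mathcal B_i$ with $\mathcal B_i^\circ$ changes $\eta_i$ by $o(1)$. Whenever $\mathcal B_i^\circ$ is nonempty, fix one element $\theta=[A,B]$ of it. This element satisfies
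\begin{equation}\label{Alower}
(\kappa_i\lambda_i)^{1/2}\lesssim\|A\| .
\end{equation}
Indeed, if $A_0\ne0$, Lemma~\ref{plant}(ii) gives $\|(\theta-\theta_0)F\|^2\lesssim L_i\,i^{-\epsilon}\kappa_i\to0$. Then $A_0=A+(B-B_0)G-(\theta-\theta_0)F$ shows that $\|A_0\|\le C\|A\|+o(1)$, while $\kappa_i\lambda_i\le1$. If $A_0=0$, then $J=F-[0,G']'$, so $\kappa_i^{1/2}\le i^{-\epsilon/2}\kappa_i^{1/2}+C\|A\|\lambda_i^{-1/2}$. Both cases give \eqref{Alower}.

For every $\bar\theta\in\mathcal B_i^\circ$, the quantity $e$ of Lemma~\ref{riccati} is at most $4i^{-\epsilon/4}(\kappa_i/\lambda_i)^{1/2}$. By Lemma~\ref{riccati}(ii) and \eqref{Alower}, there is a single unit vector $a$ such that
\[
\|a'(\bar\theta-\theta)\|^2\lesssim i^{-\epsilon/4}/\lambda_i\qquad\text{for all }\bar\theta\in\mathcal B_i^\circ .
\]
Lemma~\ref{bootstrap}(ii), with $b_i=(\theta-\lse_{n_i})'a$, now proves \eqref{escape}.

\medskip\noindent\emph{Step 2: Short windows contain informative episodes.}
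Take a rational $\eta\in(0,1)$ and an integer $k\ge1$, and let $w=w(i)=\lceil2\log i/\log(1/\eta)\rceil$. Each event $\{\boot_{n_j}\in\mathcal B_j,\ \eta_j\le\eta\}$ has conditional probability at most $\eta$ given the preceding history. The probability that at least $w-k$ of these events occur in the window $i-w\le j<i$ is therefore at most $w^k\eta^{w-k}=O(i^{-2}\log^ki)$. By the Borel--Cantelli lemma, almost surely and for all $\eta$ and $k$, this happens for only finitely many $i$.

On the run under consideration, use \eqref{escape} to choose $\eta>\limsup_j\eta_j$. Then, for each $k$, every late window contains $k$ informative episodes. Put
\[
\gamma=\epsilon+\frac{2\log\beta}{\log(1/\eta)},\qquad\text{so that}\qquad i^\epsilon\beta^w\lesssim i^\gamma .
\]
If $\lambda_i\to\infty$, we choose $\eta$ small enough that $\gamma\le2\epsilon$.

\medskip\noindent\emph{Step 3: Counting determinants.}
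We show that
\begin{equation}\label{ybound}
y_i:=n_i\kappa_i/\lambda_i\lesssim i^{2\gamma}.
\end{equation}
If not, $y_i/i^{2\gamma}$ sets infinitely many records above one. At such an index $i$, we have $y_i\ge i^{2\gamma}$ and $y_i\ge y_j$ for all $j\le i$. Let $h=i-w$.

No episode decreases the determinant. An informative episode $j$ in the window gives
\[
\frac{\det V_{j+1}}{\det V_j}\ge m_j\|V_j^{-1/2}F_{n_j}\|^2\ge m_j\,i^{-\epsilon}\frac{\kappa_i}{\lambda_i}\ge c\,i^{-\gamma}y_i\ge c\,y_i^{1/2}.
\]
On the other hand, $V_h\succeq m_{h-1}F_{n_{h-1}}F_{n_{h-1}}'$. So by \eqref{gainerror}, every $j$ in the window satisfies
\[
\|V_h^{-1/2}F_{n_j}\|^2\le\frac{2}{m_{h-1}}+\frac{2\|G_{n_j}-G_{n_{h-1}}\|^2}{\lambda_h}\lesssim\frac{1+L_iy_{h-1}}{n_{h-1}} .
\]
Summing over the at most $n_i$ time steps of the window gives
\[
\|V_h^{-1/2}V_iV_h^{-1/2}\|\lesssim\beta^wL_iy_i\lesssim i^{\gamma+2}y_i\le y_i^{3/2+1/\gamma}.
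\]
Together,
\[
y_i^{k/2}\lesssim\frac{\det V_i}{\det V_h}\lesssim y_i^{\,q(3/2+1/\gamma)} .
\]
Since $y_i\to\infty$ along the records, this is impossible for $k>q(3+2/\gamma)$. So \eqref{ybound} holds.

If $\lambda_i\to\infty$, it gives $\kappa_i^2\le\kappa_i/\lambda_i\lesssim i^{4\epsilon}/n_i$. If $\lambda_i$ is bounded, it gives $\kappa_i\lesssim i^{2\gamma}/n_i$. In either case,
\begin{equation}\label{rate}
L_i\kappa_i\lesssim i^{1+\delta}n_i^{-1/2}.
\end{equation}

\medskip\noindent\emph{Step 4: The two rates.}
Let $n_i\le n<n_{i+1}$, so that $i$ is of order $\log n$. If $A_0\ne0$, then $\kappa_i=\min\{1/L_i,1/\lambda_i\}$, and \eqref{rate} forces $\kappa_i=1/\lambda_i$ for large $i$. The identification bounds follow from Lemma~\ref{plant}(ii), \eqref{ellipsoid}, and \eqref{rate}.

For the regret, apply \eqref{square} at $\theta_0$ to $z_t$, and substitute
\[
(\theta_0z_t)'P(\theta_0z_t)=x_{t+1}'Px_{t+1}-2\xi_{t+1}'P\theta_0z_t-\xi_{t+1}'P\xi_{t+1}.
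\]
Sum over $t<n$ and subtract the same identity for $\pi^\star$. With $N_n^\star=\sum_{t<n}\xi_{t+1}{z_t^\star}'$, we obtain
\[
\mathcal R_n(\pi)=\sum_{t<n}\|H^{1/2}(G_t-G_\star)x_t\|^2+2\tr\big(P\theta_0(N_n-N_n^\star)'\big)+{x_n^\star}'Px_n^\star-x_n'Px_n .
\]
By Lemma~\ref{plant}(i), \eqref{gainerror}, and \eqref{rate}, the first term is $\lesssim\sum_{j\le i}j^{1+\delta}n_j^{1/2}\lesssim n^{1/2}\log^{1+\delta}n$. The second is $\lesssim n^{1/2}\log n$ by Lemma~\ref{plant}(i). For the third, stability of the optimal closed loop and (T1) give $\|x_n^\star\|^4\lesssim1+\sum_{t\le n}\|\xi_t\|^4\lesssim n$. The last term is nonpositive. This proves the theorem. \hfill$\square$

\section{Proof of Proposition \ref{counter}}\label{counterapp}
Let $S_i=\sum_{t<n_i}u_t^2$. We first show that $S_i\le n_i^{1/5}$ infinitely often on almost every stable run. Since $G_\star=0$, \eqref{gainerror} and \eqref{ybound} give $S_i\lesssim\sum_{j<i}L_jy_j\lambda_j\lesssim i^{2\gamma+3}\lambda_i$. If $S_i>n_i^{1/5}$ for all large $i$, then $L_i/\lambda_i\to0$, and $\boot_{n_i}=[\widehat A_i,\widehat B_i]$ tends to $\theta_0$ by \eqref{ellipsoid}. Now
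\[
\widehat A_i=(\boot_{n_i}-\theta_0)F_{n_{i-1}}-(\widehat B_i-B_0)G_{n_{i-1}},
\]
so Lemma~\ref{riccati}(i) and \eqref{ellipsoid} yield $|G_{n_i}|\le C(L_i/n_i)^{1/2}+o(1)|G_{n_{i-1}}|$. Hence $n_iG_{n_i}^2\lesssim L_i$ and $S_i\lesssim i^3$, a contradiction.

Next, draw $B_0$ from $\mathcal N(0,1)$. Given the history up to time $n_i$, it is Gaussian with variance $1/(1+S_i)$, and both $\lse_{n_i}$ and $S_i$ are functions of that history. Therefore
\[
\mathbb P\left(\|\lse_{n_i}-\theta_0\|\le n_i^{-1/5},\ S_i\le n_i^{1/5}\right)\le n_i^{-1/5}\big(1+n_i^{1/5}\big)^{1/2}\le2n_i^{-1/10}.
\]
These bounds are summable. By the Borel--Cantelli lemma and Fubini's theorem, for almost every $B_0$ the event almost surely occurs only finitely often. So the error exceeds $n_i^{-1/5}$ at every late index with $S_i\le n_i^{1/5}$. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{AS} Y.~Abbasi-Yadkori and C.~Szepesv\'ari, ``Regret bounds for the adaptive control of linear quadratic systems,'' in \emph{Conference on Learning Theory}, 2011.
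\bibitem{MTR} H.~Mania, S.~Tu, and B.~Recht, ``Certainty equivalence is efficient for linear quadratic control,'' in \emph{Advances in Neural Information Processing Systems}, 2019.
\bibitem{SF} M.~Simchowitz and D.~Foster, ``Naive exploration is optimal for online LQR,'' in \emph{International Conference on Machine Learning}, 2020.
\bibitem{AL} M.~Abeille and A.~Lazaric, ``Improved regret bounds for Thompson sampling in linear quadratic control problems,'' in \emph{International Conference on Machine Learning}, 2018.
\bibitem{FTMadaptive} M.~K.~S. Faradonbeh, A.~Tewari, and G.~Michailidis, ``On adaptive linear-quadratic regulators,'' \emph{Automatica}, vol.~117, 2020.
\bibitem{Kargin} T.~Kargin, S.~Lale, K.~Azizzadenesheli, A.~Anandkumar, and B.~Hassibi, ``Thompson sampling achieves $\tilde O(\sqrt T)$ regret in linear quadratic control,'' in \emph{Conference on Learning Theory}, 2022.
\bibitem{FTM} M.~K.~S. Faradonbeh, A.~Tewari, and G.~Michailidis, ``On applications of bootstrap in continuous space reinforcement learning,'' arXiv:1903.05803, 2019.
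\bibitem{Efron} B.~Efron, ``Bootstrap methods: Another look at the jackknife,'' \emph{Annals of Statistics}, vol.~7, 1979.
\bibitem{Polderman} J.~W. Polderman, ``On the necessity of identifying the true parameter in adaptive LQ control,'' \emph{Systems \& Control Letters}, vol.~8, pp.~87--91, 1986.
\bibitem{AJP} M.~Abeille, D.~Janz, and C.~Pike-Burke, ``When and why randomised exploration works (in linear bandits),'' in \emph{Algorithmic Learning Theory}, 2025.
\bibitem{GBB} A.~G\"u\c{c}l\"u, S.~Bose, and J.~R. Birge, ``A unified optimism-agnostic framework for linear bandits over spherical action sets,'' arXiv:2609.32149, 2026.
\bibitem{LW} T.~L. Lai and C.~Z. Wei, ``Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems,'' \emph{Annals of Statistics}, vol.~10, 1982.
\bibitem{Freedman} D.~A. Freedman, ``Bootstrapping regression models,'' \emph{Annals of Statistics}, vol.~9, 1981.
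\bibitem{DHK} V.~Dani, T.~P. Hayes, and S.~M. Kakade, ``Stochastic linear optimization under bandit feedback,'' in \emph{Conference on Learning Theory}, 2008.
\bibitem{Bertsekas} D.~P. Bertsekas, \emph{Dynamic Programming and Optimal Control}. Athena Scientific, 1995.
\bibitem{FTMstab} M.~K.~S. Faradonbeh, A.~Tewari, and G.~Michailidis, ``Finite time adaptive stabilization of LQ systems,'' arXiv:1807.09120, 2018.
\bibitem{HH} P.~Hall and C.~C. Heyde, \emph{Martingale Limit Theory and Its Application}. Academic Press, 1980.
\end{thebibliography}
\end{document}
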